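# Online Learning with the Logarithmic Loss on Arbitrary Convex Bodies: Optimal Regret and the Price of Determinism

Claude

*Autonomous unpublished manuscript*

## Abstract

Online portfolio selection and online learning of quantum states with the logarithmic loss are two instances of online exp-concave optimization with unbounded gradients. Their efficient algorithms, such as VB-FTRL, rely on special barriers for the simplex and the set of density matrices. We treat all exp-concave losses on an arbitrary convex body in $\mathbb R^n$ given by a separation oracle. Over $T$ rounds, we obtain regret $O(n\log T)$ with a randomized algorithm and $O(n\log n\log T)$ with a deterministic one. Both use $\operatorname{poly}(n,\log T)$ time per round and need no bound on the gradients. The first rate is minimax optimal. We prove that the second is optimal among deterministic algorithms, even those making $\exp(n^{1/8})$ oracle calls. Derandomizing exponential weights therefore costs a factor of order $\log n$ in the regret. This factor disappears when the body is described by a linear matrix inequality, whatever its size. The deterministic upper bounds rest on a notion of convexity for functions of ellipsoids, which we call stretch-convexity.

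## 1 Introduction

A function $f$ on a convex set is *exp-concave* if $e^{-f}$ is concave and not identically zero. The value $+\infty$ is allowed. The basic example is the *logarithmic loss* $-\log\ell$, where $\ell$ is affine and nonnegative. Given a convex body $K\subset\mathbb R^n$, Learner and Reality play as follows.

- The game lasts $T$ rounds.
- In round $t$:
  1. Learner chooses $y_t\in K$.
  2. Reality, having seen $y_t$, chooses an exp-concave function $f_t$ on $K$.
  3. Learner pays $f_t(y_t)$ and observes a subgradient $g_t$ of $f_t$ at $y_t$.
- Learner's performance is measured by
$$\mathrm{Regret}_T:=\sum_{t=1}^Tf_t(y_t)-\inf_{y\in K}\sum_{t=1}^Tf_t(y).$$

No bound on the losses or their gradients is assumed. Our algorithms play interior points, where subgradients exist.

With logarithmic losses on the simplex, this is online portfolio selection [6]. On the $d\times d$ density matrices, where $n=d^2-1$, it is online learning of quantum states with the logarithmic loss (LL-OLQS). Other bodies describe constrained portfolios, constrained families of states, and compact sections of hyperbolicity cones.

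Two classical methods apply to every $K$ [10]. Online Newton Step has a per-round cost independent of $T$, but its regret bound grows with the size of the gradients. Recent variants also assume bounded gradients [28]. Exponential weights has regret $O(n\log T)$ with no such assumption. However, it stores every past loss, and its sampling implementation takes $\operatorname{poly}(n,T)$ time per round [10, 12].

The search for better algorithms [25] has concentrated on two bodies. For the simplex, Jézéquel, Ostrovskii, and Gaillard [11] introduced VB-FTRL. It replaces the integral in exponential weights by Vaidya's volumetric barrier (VB) [24] and attains regret $O(n\log(n+T))$ deterministically. Tseng, Chen, Xiao, and Li [23] extended it to LL-OLQS through their notion of VB-convexity. In both cases the cost of a round grows linearly with $T$. Zimmert, Agarwal, and Kale [26] avoid this growth for LL-OLQS, with regret $O(d^3\log^2T)$. A recent preprint [27] avoids it for the simplex with optimal regret.

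These results leave two questions. Are optimal regret and a per-round cost of $\operatorname{poly}(n,\log T)$ compatible on every convex body? Can the integral always be replaced by a deterministic computation, as it is in VB-FTRL? We answer the first positively and the second negatively.

We assume that $T\ge n\ge2$, that $T$ is known, and that
$$\mathbb B\subseteq K\subseteq R\,\mathbb B,\qquad R:=n^3,\tag{1}$$
where $\mathbb B$ is the unit ball. The game is affine invariant, so (1) can be arranged by one deterministic polynomial-time rounding of $K$ [9, Section 4.6]. Given $y$, a *separation oracle* either confirms that $y\in K$ or returns an affine $\ell$ with $\ell\ge0$ on $K$ and $\ell(y)<0$. Time counts oracle calls and real arithmetic operations.

**Theorem 1.1.** *Let $K$ be given by a separation oracle. The following are achievable with $\operatorname{poly}(n,\log T)$ memory and time per round.*

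- *(a) A randomized algorithm has regret $O(n\log T)$ with probability at least $1-1/T$.*
- *(b) A deterministic algorithm has regret $O(n\log n\log T)$.*

*Suppose instead that $K=\{x:F_0+\sum_kx_kF_k\succeq0\}$ for given $d\times d$ Hermitian matrices with $F_0\succ0$.*

- *(c) A deterministic algorithm has regret $O(n\log T)$, with a constant independent of $d$, using $\operatorname{poly}(n,d,\log T)$ memory and time per round.*

**Theorem 1.2.** *There are absolute constants $c,n_0>0$ such that the following holds for $n\ge n_0$ and $n^2\le T\le\exp(n^{1/8})$. For every deterministic algorithm making at most $\exp(n^{1/8})$ oracle calls, there are a body satisfying (1), a separation oracle for it, and a fixed sequence of logarithmic losses on which*
$$\mathrm{Regret}_T\ge c\,n\log n\log T.$$
*This holds even if each loss is revealed in full and computation is unlimited.*

To our knowledge, no earlier algorithm attains regret $n\operatorname{polylog}T$ on a general body either deterministically in polynomial time, or in $\operatorname{poly}(n,\log T)$ time per round. Part (c) covers all explicitly given polytopes. It also recovers the regret bound of [23] while removing the linear dependence on $T$ from the cost of a round.

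There are three difficulties. The first is that a general body comes with no barrier. We follow the regularized leader over *ellipsoids*, in the spirit of the inscribed ellipsoid method [22] and the variational derivation of VB-FTRL in [11]. Section 2 develops the convexity that makes this stable.

The second is to forget old losses. Quadratic surrogates can be summed, but they are valid only locally. We keep a small set of losses exactly and use them to certify the surrogates of all the others. The selection rule borrows from spanner bundles [13] and online row sampling [5]. Restarting when the regret becomes nonpositive follows [17, 26], and our gradient clipping is related to [7].

The third is the lower bound. Deterministic algorithms cannot estimate volumes well [2, 8], yet this does not stop Vaidya's cutting-plane method from matching the center-of-gravity method. We construct a resisting oracle [18] that turns the uncertainty about $K$ into regret, repeatedly and at decreasing scales.

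All three rates in Theorem 1.1 are optimal in the worst case over $K$. For (a) and (c), with $T\ge n^2$, this follows from the lower bound for portfolios [19]. See [14, 20] for lower bounds specific to quantum states. For (b), with $n^2\le T\le\exp(n^{1/9})$, it follows from Theorem 1.2. The constants and polynomial degrees in our algorithms are large, and we have not tried to optimize them.

### 1.1 Notation

We write $|\cdot|$ for the Euclidean norm and $\|a\|_M:=(a^{\mathsf T}Ma)^{1/2}$. An *ellipsoid* is a pair $E=(x,M)$ with $M\succ0$, identified with the set $x+M^{1/2}\mathbb B$. An affine function $\ell$ is nonnegative on $E$ exactly when $\ell(x)\ge\|\nabla\ell\|_M$. We put $K^-:=(1-1/T)K$.

The geometric mean of positive definite matrices is
$$M_0\#M_1:=M_0^{1/2}\bigl(M_0^{-1/2}M_1M_0^{-1/2}\bigr)^{1/2}M_0^{1/2}.$$
It commutes with inversion and congruence, and it is the largest Hermitian $X$ such that $\begin{pmatrix}M_0&X\\X&M_1\end{pmatrix}\succeq0$ [1, Chapter 4]. In particular, $\|a\|_{M_0\#M_1}^2\le\|a\|_{M_0}\|a\|_{M_1}$.

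## 2 Stretch-Convex Functions

VB-FTRL adds $\frac\mu2\log\det H(x)$ to a regularized cumulative loss with Hessian $H(x)$. Up to an additive constant, this term equals
$$\min_{M\succ0}\Bigl\{\tfrac12\operatorname{tr}\bigl(H(x)M\bigr)-\tfrac\mu2\log\det M\Bigr\}.$$
VB-convexity [23] ensures that the result is convex in $x$. We instead keep $M$ as a variable. Information about $K$ can then be imposed as constraints on the ellipsoid $(x,M)$.

### 2.1 General Theory

For ellipsoids $E_i=(x_i,M_i)$ and $\Delta=x_1-x_0$, define the *stretched midpoint*
$$E_0\vee E_1:=\Bigl(\tfrac12(x_0+x_1),\ M_0\#M_1+\tfrac18\Delta\Delta^{\mathsf T}\Bigr).$$

**Definition 2.1.** A function $\phi$ from ellipsoids to $(-\infty,+\infty]$ is *stretch-convex* if:

1. $(x,B)\mapsto\phi(x,BB^{\mathsf T})$ is convex along every segment on which $B$ is invertible;
2. $\phi(E_0\vee E_1)\le\frac12\bigl(\phi(E_0)+\phi(E_1)\bigr)$ for all $E_0,E_1$.

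Sums of stretch-convex functions are stretch-convex. The second condition allows the log-determinant to stabilize the center of an ellipsoid as well as its shape.

For $E=(x,M)$ and $E'=(x',M')$, put
$$D:=\bigl(M^{-1/2}M'M^{-1/2}\bigr)^{1/2},\qquad r(E,E'):=\max\bigl\{\|x'-x\|_{M^{-1}},\ \|D-I\|_{\rm op}\bigr\}.$$
With $r=r(E,E')$, every affine function $z$ satisfies
$$|z(x')-z(x)|\le r\|\nabla z\|_M,\qquad\|\nabla z\|_{M'}\ge(1-r)\|\nabla z\|_M.\tag{2}$$

**Lemma 2.2.** *Let $\Psi=\phi-\frac\mu2\log\det M$, where $\phi$ is stretch-convex and $\mu>0$. Suppose that $\Psi(E)\le\inf\Psi+\delta<\infty$. Then, for every $E'$ and $r=r(E,E')$,*
$$\Psi(E')-\Psi(E)\ge\tfrac\mu{17}\min\{r^2,r\}-2\delta\max\{1,r\}.$$

*Proof.* Let $\Delta=x'-x$, $B_\theta=M^{1/2}(I+\theta(D-I))$, and $E_\theta=(x+\theta\Delta,B_\theta B_\theta^{\mathsf T})$ for $0\le\theta\le1$. This path joins $E$ to $E'$, the function $\Psi(E_\theta)$ is convex in $\theta$, and $r(E,E_\theta)=\theta r$.

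Suppose first that $r\le1$. The eigenvalues $b_k$ of $D$ are then at most $2$. The two conditions of Definition 2.1 give
$$\begin{aligned}
2\Psi(E_{1/2})&\le\Psi(E)+\Psi(E')-\mu\sum_k\log\Bigl(1+\frac{(b_k-1)^2}{4b_k}\Bigr),\\
2\Psi(E\vee E')&\le\Psi(E)+\Psi(E')-\mu\log\Bigl(1+\tfrac18\Delta^{\mathsf T}(M\#M')^{-1}\Delta\Bigr).
\end{aligned}$$
Both left sides are at least $2\Psi(E)-2\delta$, and $M\#M'\preceq2M$. Hence
$$\Psi(E')-\Psi(E)\ge\mu\log(1+r^2/16)-2\delta\ge\mu r^2/17-2\delta.$$
For $r>1$, apply this to $E_{1/r}$ and use convexity along the path. ∎

### 2.2 Stretch-Convexity of Constraints and Surrogate Losses

For affine $\ell$, let $\iota_\ell(E)$ be $0$ if $\ell\ge0$ on $E$, and $+\infty$ otherwise. For affine $z$, define
$$\begin{aligned}
\mathrm{Log}_z(x,M)&:=-2\log\Bigl(\bigl(1+\tfrac14z(x)\bigr)^2-\tfrac1{16}\|\nabla z\|_M^2\Bigr),\\
\mathrm{Quad}_z(x,M)&:=-z(x)+\tfrac18\bigl(z(x)^2+\|\nabla z\|_M^2\bigr),
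\end{aligned}$$
with $\mathrm{Log}_z=+\infty$ unless $4+z(x)>\|\nabla z\|_M$.

**Lemma 2.3.** *The functions $\iota_\ell$, $\mathrm{Log}_z$, and $\mathrm{Quad}_z$ are stretch-convex.*

*Proof.* The first condition follows from convexity of the Lorentz cone, of its logarithmic barrier, and of squared norms.

For the second, let $\ell_0,\ell_1,\ell_\vee$ be the values of an affine $\ell$ at the centers of $E_0,E_1,E_0\vee E_1$. Let $s_0,s_1,s_\vee$ be the corresponding norms of $\nabla\ell$. Then
$$\ell_\vee^2=\ell_0\ell_1+\tfrac14(\ell_1-\ell_0)^2,\qquad s_\vee^2\le s_0s_1+\tfrac18(\ell_1-\ell_0)^2.$$
If $\ell_i\ge s_i$ for $i=0,1$, it follows that
$$\ell_\vee^2-s_\vee^2\ge\ell_0\ell_1-s_0s_1\ge\sqrt{(\ell_0^2-s_0^2)(\ell_1^2-s_1^2)}.$$
This proves the claim for $\iota_\ell$ and, with $\ell=1+z/4$, for $\mathrm{Log}_z$. Without any sign assumption, the same two relations give $\ell_\vee^2+s_\vee^2\le\frac12(\ell_0^2+s_0^2+\ell_1^2+s_1^2)$. Taking $\ell=z$ proves the claim for $\mathrm{Quad}_z$. ∎

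A linear matrix inequality can be imposed all at once. We use a sufficient condition for containment from robust semidefinite programming [4], which also underlies the barrier of Song and Zhang [21]. The proof of the next lemma is in Appendix A.

**Lemma 2.4.** *Let $K=\{x:S(x)\succeq0\}$, where $S(x)=F_0+\sum_kx_kF_k$ and $F_0\succ0$. Let $\iota_S(x,M)$ be $0$ if*
$$S(x)\succ0\quad\text{and}\quad\sum_{k,l}M_{kl}F_kS(x)^{-1}F_l\preceq S(x),$$
*and $+\infty$ otherwise. Then $\iota_S$ is stretch-convex, and $\iota_S(E)=0$ implies $E\subseteq K$. Moreover, $\iota_S(u,M)=0$ whenever $u\in K^-$ and $M\preceq T^{-4}I$.*

The last lemma describes how the minimum of $\Psi$ responds to a new loss or constraint.

**Lemma 2.5.** *In Lemma 2.2, let $E=(x,M)$, $\mu\ge272$, and $\delta\le1/4$. Let $z$ be affine with $z(x)=0$ and $\|\nabla z\|_M\le2$, and let $\phi_z$ be $\mathrm{Log}_z$ or $\mathrm{Quad}_z$. Then:*

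1. $\inf(\Psi+\phi_z)\ge\Psi(E)-2\delta$.
2. *If $\ell$ is affine and $\ell(x)<\frac12\|\nabla\ell\|_M$, then* $\inf(\Psi+\phi_z+\iota_\ell)\ge\Psi(E)+\mu/272-1$.

*The choice $z=0$, for which $\phi_z=0$, is allowed.*

*Proof.* Fix $E'=(x',M')$, and put $r=r(E,E')$ and $s=\|\nabla z\|_M$. On its domain,
$$\mathrm{Log}_z(E')\ge-z(x')+\frac{2\|\nabla z\|_{M'}^2}{(4+z(x'))^2}.$$
Thus (2) gives $\phi_z(E')\ge-sr$ for either choice of $\phi_z$. When $r\le1/2$, it gives $\phi_z(E')\ge-sr+s^2/50$.

If $r\le1/2$, then $sr\le s^2/50+\frac{25}2r^2$, and Lemma 2.2 yields $\Psi(E')+\phi_z(E')\ge\Psi(E)-2\delta$. If $r\ge1/4$, then Lemma 2.2 yields
$$\Psi(E')+\phi_z(E')-\Psi(E)\ge r\bigl(\mu/68-4\bigr)\ge\mu/272-1\ge0.$$
This proves the first assertion. For the second, $\iota_\ell(E')=0$ and (2) force $\frac12+r\ge1-r$, so $r\ge1/4$. ∎

## 3 Proof of Theorem 1.1

### 3.1 Algorithms

All three algorithms share an outer procedure, which compresses the losses and decides when to restart. They differ in the *predictor* that proposes the points. Each predictor comes with a number $A$, which will bound its regret.

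**Outer procedure.** Time is divided into epochs, and all stored information is reset when an epoch begins. Put $m:=18\lceil A+3\rceil$. We maintain groups $\mathcal H_1,\dots,\mathcal H_m$ of affine functions, initially empty. Identify an affine $z$ with the vector $\mathbf z\in\mathbb R^{n+1}$ such that $z(u)=\langle\mathbf z,(1,u)\rangle$, and let
$$C_j:=\frac{I}{4(1+R^2)}+\sum_{z\in\mathcal H_j}\mathbf z\mathbf z^{\mathsf T}.$$

Round $t$ has four steps.

1. The predictor proposes $x_t\in K$. Learner plays $y_t=(1-1/T)x_t$ and forms
$$z_t(u):=(1-1/T)\langle g_t,x_t-u\rangle.$$
2. The predictor chooses a clipping factor $\kappa_t\ge1$. Put $\bar z_t:=z_t/\kappa_t$.
3. If $\bar{\mathbf z}_t^{\mathsf T}C_j^{-1}\bar{\mathbf z}_t>1$ for some $j$, add $\bar z_t$ to one such group and call the round *heavy*. Otherwise call it *light*.
4. Find a point maximizing the function $G$ below over $K^-$ to within $1$. If its value is at most $-1$, end the epoch.

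With $q(z):=z-z^2/8$ and sums over the completed rounds of the epoch, define
$$\begin{aligned}
G(u)&:=\sum_t\log\kappa_t+\sum_{t\text{ heavy}}2\log\bigl(1+\tfrac12\bar z_t(u)\bigr)+\sum_{t\text{ light}}q(\bar z_t(u)),\\
\Gamma(u)&:=\sum_t\log\kappa_t+\sum_{t\text{ heavy}}4\log\bigl(1+\tfrac14\bar z_t(u)\bigr)+\sum_{t\text{ light}}q(\bar z_t(u)).
\end{aligned}$$
Step 4 includes the current round in these sums. The task of the predictor is to keep $\Gamma\le A$ on $K^-$.

**Ellipsoid predictor, for (b) and (c).** It maintains a function $\Psi$, initially $\phi_0-\frac\mu2\log\det M$.

- For (b), $\phi_0$ is the sum of the $2n$ functions $\iota_{R\pm x_k}$, and $\mu=272(2+\frac12\log n)$.
- For (c), $\phi_0=\iota_S$ and $\mu=272$.

In both cases, $A:=\mu n\log(RT^2)+1$. In round $t$, the predictor does the following.

1. Compute $E=(x,M)$ minimizing $\Psi$ to within $\delta=1/(4T)$.
2. Query the $2n$ points $x\pm\frac12M^{1/2}e_k$. If the oracle returns some $\ell$, add $\iota_\ell$ to $\Psi$ and go back to step 1. Otherwise propose $x_t=x$.
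3. Set $\kappa_t=\max\{1,\frac12\|\nabla z_t\|_M\}$. If $\kappa_t>1$, add $\iota_{1+z_t}$ to $\Psi$.
4. Add $\mathrm{Log}_{\bar z_t}$ to $\Psi$ if the round is heavy, and $\mathrm{Quad}_{\bar z_t}$ if it is light.

We call the constraints added in steps 2 and 3 *cuts*.

**Sampling predictor, for (a).** Put $\beta=10^{-5}$, $\eta=\beta/96$, $\kappa_t=1$, and $A:=2+\frac n\eta\log(2R^2T^3)$. An epoch is divided into phases.

At the start of a phase, let $\pi$ be the log-concave distribution on $K^-$ with density proportional to $e^{\eta\Gamma}$. Denote its mean by $\bar x$ and its covariance by $\Sigma$. By sampling, find $\hat x$ and $M$ with
$$\|\hat x-\bar x\|_{\Sigma^{-1}}\le\beta/8,\qquad\tfrac12\Sigma\preceq M\preceq\Sigma.\tag{3}$$
During the phase, maintain the sums $\theta=\sum\nabla z_t$ and $v=\sum\|\nabla z_t\|_M^2$ over its completed rounds, and propose $\hat x+\beta M\theta$. The phase ends as soon as $\|\theta\|_M^2+v\ge1$.

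Only constant accuracy is required in (3). This is why the number of samples need not grow polynomially with $T$.

### 3.2 Regret Analysis

Concavity of $e^{-f_t}$ gives
$$0\le e^{f_t(y_t)-f_t(y)}\le1+\langle g_t,y_t-y\rangle\qquad(y\in K).$$
Since $y_t+\frac1T\mathbb B\subseteq K$, it follows that
$$z_t(x_t)=0,\qquad z_t\ge-1\text{ on }K,\qquad|\nabla z_t|\le T.\tag{4}$$
The same holds for $\bar z_t$. Concavity and nonnegativity of $e^{-f_t}$ also give $f_t((1-1/T)^2y)\le f_t(y)+4/T$. Therefore
$$\mathrm{Regret}_T\le4+\sup_{u\in K^-}\sum_{t=1}^T\log(1+z_t(u)).\tag{5}$$

We first show that a bound on $\Gamma$ bounds the regret, and then bound $\Gamma$ for each predictor. Appendix B verifies the running times.

#### 3.2.1 Bounding the regret by $\Gamma$

**Lemma 3.1.** *Each epoch has $O(An\log T)$ heavy rounds, and $\max_{K^-}\Gamma>-1$ at the start of every round. If $\Gamma\le A$ on $K^-$ at all times, then $\mathrm{Regret}_T\le A+4$.*

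*Proof.* Each insertion into $\mathcal H_j$ more than doubles $\det C_j$. By (4), the eigenvalues of $C_j$ lie between $T^{-O(1)}$ and $T^{O(1)}$. Hence $|\mathcal H_j|=O(n\log T)$.

For $z\ge-1$,
$$4\log(1+\tfrac z4)-2\log(1+\tfrac z2)=2\log\Bigl(1+\frac{z^2}{16+8z}\Bigr)\ge\frac{\min\{1,z^2\}}{13}.$$
Writing $Q_j(u):=\sum_{z\in\mathcal H_j}z(u)^2$, we obtain
$$\Gamma(u)-G(u)\ge\frac1{13}\sum_{j=1}^m\min\{1,Q_j(u)\}\ge0.\tag{6}$$
The restart rule ensures $\max_{K^-}G>-1$ at the start of every round, so the same holds for $\Gamma$.

Now assume $\Gamma\le A$ on $K^-$. If $u\in K^-$ and $G(u)>-3$, then (6) and the choice of $m$ imply that $Q_j(u)<3/4$ for some $j$. A light function satisfies $\bar z_t(u)^2\le\frac14+Q_j(u)$ for every $j$, by the Cauchy–Schwarz inequality. This remains true as the groups grow. Consequently,
$$G(u)>-3\ \Longrightarrow\ |\bar z_t(u)|<1\ \text{ for every light }t.\tag{7}$$
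The conclusion also covers the next round if that round is light.

Let $u$ maximize $G$ before a round. The round increases $G(u)$ by at least $-2\log2$ if it is heavy, and by at least $-9/8$ if it is light. Thus a maximizer $u^\star$ after the round has $G(u^\star)>-3$, and (7) applies to it.

Let $\tilde q$ agree with $q$ on $(-\infty,1]$ and continue along its tangent beyond $1$. It is concave, and $\tilde q(z)\ge\log(1+z)$ for all $z\ge-1$. Replace $q$ by $\tilde q$ in $G$ to obtain a concave function $\tilde G$. By (7), $\tilde G=G$ near $u^\star$. So $u^\star$ is a local, and hence global, maximizer of $\tilde G$ on $K^-$.

Since $1+z_t\le\kappa_t(1+\bar z_t)$ and $\log(1+z)\le2\log(1+z/2)$, every $u\in K^-$ satisfies
$$\sum_{t\text{ in the epoch}}\log(1+z_t(u))\le\tilde G(u)\le G(u^\star).$$
The right side is at most $0$ when an epoch is ended by the restart rule, and it is always at most $A$. Summing over epochs and using (5) completes the proof. ∎

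#### 3.2.2 Bounding $\Gamma$ for the ellipsoid predictor

**Lemma 3.2.** *Let $N$ be the number of cuts made so far in the epoch. Then $\Gamma(u)+N\le A$ for all $u\in K^-$.*

*Proof.* By Lemmas 2.3 and 2.4, $\Psi$ always has the form required in Lemma 2.2. Initially $\inf\Psi\ge-\mu n\log R$, because $M_{kk}\le R^2$ on the domain of $\Psi$.

Consider case (b). A cut $\ell$ returned by the oracle is negative at one of the points $x\pm\frac12M^{1/2}e_k$, so $\ell(x)<\frac12\|\nabla\ell\|_M$. The cut $1+z_t$ satisfies the same inequality when $\kappa_t>1$. By Lemma 2.5, each cut raises $\inf\Psi$ by at least $1+\frac12\log n$. For a cut from step 3, this estimate includes the loss added in step 4.

When $x$ is proposed, all $2n$ test points belong to $K$. Thus $x\in K$, and (4) gives $|\langle\nabla z_t,M^{1/2}e_k\rangle|\le2$ for each $k$. Hence $\kappa_t\le\sqrt n$, and the gain from a cut pays for $\log\kappa_t$.

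In case (c) we have $E\subseteq K$, so there are no cuts and $\kappa_t=1$.

In either case, adding a loss without a cut lowers $\inf\Psi$ by at most $2\delta$. Therefore
$$\inf\Psi\ge-\mu n\log R+N+\sum_t\log\kappa_t-\tfrac12.\tag{8}$$

For $u\in K^-$, the ball $E_u=(u,T^{-4}I)$ lies in $K$. It satisfies every cut, and $\phi_0(E_u)=0$. By (4), $\|\nabla\bar z_t\|_{T^{-4}I}\le1/T$. Hence each loss term of $\Psi(E_u)$ exceeds the negative of its counterpart in $\Gamma(u)$ by at most $T^{-2}$. This gives
$$\Psi(E_u)\le-\Gamma(u)+\sum_t\log\kappa_t+2\mu n\log T+\tfrac12.$$
Comparing with (8) proves the lemma. ∎

Since $\max_{K^-}\Gamma>-1$ at the start of a round, we have $N<A+1$ throughout steps 1 and 2. That loop therefore terminates. Lemma 3.1 now gives the regret bounds in (b) and (c).

#### 3.2.3 Bounding $\Gamma$ for the sampling predictor

We use two facts about a real log-concave random variable $\zeta$ with variance $\sigma^2$:

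- $\Pr[|\zeta-\mathbb E\zeta|>s\sigma]\le e^{1-s}$ for $s\ge0$ [16, Section 5];
- if $\zeta\ge0$, then $\sigma\le\mathbb E\zeta$ [3].

The first gives $\mathbb E|\zeta-\mathbb E\zeta|^k\le e\,k!\,\sigma^k$. Hence $\mathbb Ee^{\zeta-\mathbb E\zeta}\le e^{6\sigma^2}$ when $\sigma\le1/2$.

**Lemma 3.3.** *If (3) holds in every phase, then every proposal lies in $K$, and $\Gamma\le A$ on $K^-$ at all times.*

*Proof.* Fix a phase. Each proposal has $\|x_t-\bar x\|_{\Sigma^{-1}}\le\beta/8+\beta\le1/2$. If $\ell$ is affine and nonnegative on $K$, the second fact gives $\ell(\bar x)\ge\|\nabla\ell\|_\Sigma$, and so $\ell(x_t)\ge\frac12\|\nabla\ell\|_\Sigma$. It follows that $x_t\in K$. Taking $\ell=1+z_t$ gives $\|\nabla z_t\|_\Sigma\le2$. Thus $\|\theta\|_M\le3$ and $v\le5$ throughout the phase, including at its end.

The change in $\Gamma(u)$ since the start of the phase is $\sum z_t(u)-Y(u)$, where each round contributes $z_t^2/8$ or $z_t-4\log(1+z_t/4)$ to $Y$. In particular,
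$$Y\ge\tfrac1{10}\min\{1,X\},\qquad X(u):=\sum z_t(u)^2.$$
The rule for the proposals gives
$$\sum z_t(u)=\langle\theta,u-\hat x\rangle-\tfrac\beta2\bigl(\|\theta\|_M^2-v\bigr).\tag{9}$$

Let $u\sim\pi$. Then $\mathbb EX\ge v$. The fourth-moment bound and $|z_t(\bar x)|\le\frac12\|\nabla z_t\|_\Sigma$ give $(\mathbb Ez_t^4)^{1/2}\le23\|\nabla z_t\|_M^2$, so $(\mathbb EX^2)^{1/2}\le23v$. By the Paley–Zygmund inequality, $X\ge v/5$ with probability at least $10^{-3}$. On that event $Y\ge v/50$. Therefore
$$\mathbb Ee^{-2\eta Y}\le1-10^{-3}\bigl(1-e^{-\eta v/25}\bigr)\le e^{-2\beta\eta v}.$$
The exponential moment bound gives
$$\mathbb Ee^{2\eta\langle\theta,u-\bar x\rangle}\le e^{48\eta^2\|\theta\|_M^2}.$$

Let $W:=\eta^{-1}\log\int_{K^-}e^{\eta\Gamma}$ and $\Omega:=\|\theta\|_M^2+v$. By (3), (9), and the Cauchy–Schwarz inequality, the change in $W$ during the phase is at most
$$\tfrac\beta4\|\theta\|_M-\bigl(\tfrac\beta2-24\eta\bigr)\|\theta\|_M^2-\tfrac\beta2v\le\tfrac\beta4\bigl(\sqrt\Omega-\Omega\bigr).$$
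This is nonpositive for a completed phase and at most $1$ for an unfinished one. Hence $W\le\eta^{-1}\log\operatorname{vol}(K^-)+1$ at all times.

Finally, (4) shows that $\Gamma$ is $RT^3$-Lipschitz on $K$. Fix $u\in K^-$ and put $\rho=1/(2R^2T^3)$. On the set $u+\rho(K^--u)\subseteq K^-$ we have $\Gamma\ge\Gamma(u)-1$. Integrating over this set gives $\Gamma(u)\le2+\frac n\eta\log(1/\rho)=A$. ∎

Appendix B obtains (3) with failure probability at most $T^{-2}$, conditionally on the past. There are at most $T$ phases, so Lemma 3.1 proves (a).

## 4 Proof of Theorem 1.2

We answer the queries as the game proceeds and define $K$ at the end. The points that the oracle accepts stay close to a subspace of small dimension, while the possible comparators spread far from it. There are few accepted points, so we can find a loss that is small at all of them and large at a constant fraction of the comparators. Each such round costs Learner $\Omega(\log n)$, and there can be $\Omega(n\log n)$ of them. We then repeat at a smaller scale.

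Throughout, $n$ is sufficiently large, and
$$\varrho:=n^{1/8},\qquad T_0:=\Bigl\lfloor\frac{n\log n}{100}\Bigr\rfloor,\qquad k_0:=\max\Bigl\{1,\Bigl\lfloor\frac{\log T}{8\log n}\Bigr\rfloor\Bigr\}.$$
We count each play as a query, so there are at most $2e^\varrho$ queries. The body $K$ will be the intersection of $n\mathbb B$ with all the inequalities *announced* below. It will contain $\mathbb B_0:=\varrho^{-2}\mathbb B$, so a fixed rescaling gives (1).

### 4.1 Construction

There are up to $k_0$ stages. Stage $k$ has a center $u$, a linear subspace $V$, a scale $\lambda=n^{-2(k-1)}$, and an affine function $\tau$ vanishing on $u+V$. In the first stage, $u=0$, $V=\mathbb R^n$, and $\tau=0$.

During a stage, we maintain a subspace $Z\subseteq V$ and a compact convex set $U\subseteq V$. Initially $Z=V$ and $U=V\cap(n-1)\mathbb B$. The points $u+\lambda\xi$ with $\xi\in U$ are the possible comparators. Let $P$ be the orthogonal projection onto $Z$, let $\gamma$ be the standard Gaussian measure on $V$, and define
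$$C:=\bigl\{y:\ \tau(y)\ge0,\ \ |y-u|\le\lambda n+\tau(y),\ \ |P(y-u)|\le\lambda\varrho+\tau(y)\bigr\}.$$

A stage consists of $T_0$ *cutting rounds*, possibly interleaved with *penalty rounds*.

**Blocks.** A block begins at the start of the stage and after every $\lceil\varrho\rceil$ cutting rounds. At that time, let $\nu$ be $\gamma$ conditioned on $U$, and intersect $Z$ with the orthogonal complement of the mean of $\nu$. This can only enlarge $C$.

**Queries.** A repeated query receives its earlier answer. A new query $y$ is handled by the first applicable rule.

1. If $y\notin n\mathbb B$, or $y$ violates an announced inequality, reject it using that constraint.
2. If $y\notin C$, announce and return a linear inequality that $y$ violates, of one of the forms
$$\tau(\cdot)\ge0,\qquad\langle h,\cdot-u\rangle\le\lambda n+\tau(\cdot),\qquad\langle h,\cdot-u\rangle\le\lambda\varrho+\tau(\cdot).$$
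Here $h$ is a unit vector. In the last form $h\in Z$, and we also remove $\{\xi:\langle h,\xi\rangle>\varrho-1\}$ from $U$.
3. Otherwise accept $y$.

**Losses.** If $\tau(y_t)>\lambda\varrho^{-2}$, the round is a penalty round, with loss $-\log\ell_t$ for
$$\ell_t:=1-n^{-2k}\tau.$$

Otherwise it is a cutting round. Choose a unit vector $a\in Z$ such that
$$|\langle a,y-u\rangle|\le\varrho^{-3}|P(y-u)|\quad\text{for every accepted point }y,\tag{10}$$
$$\gamma\{\xi\in U:\langle a,\xi\rangle\ge1/\varrho\}\ge\tfrac14\gamma(U).\tag{11}$$
Use the loss $-\log\ell_t$ for
$$\ell_t(y):=\lambda\varrho^{-2}+\tau(y)+\langle a,y-u\rangle.$$
Announce $\ell_t\ge0$, and replace $U$ by the set in (11).

**Passing to the next stage.** Choose $\xi\in U$ with $|P\xi|\ge2\varrho$, and put $w=P\xi/|P\xi|$. The next stage uses
$$u':=u+\lambda\xi,\qquad V':=V\cap w^\perp,\qquad\tau'(y):=2n\bigl(\langle w,u'-y\rangle+2\tau(y)\bigr).$$
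The function $\tau'$ vanishes on $u'+V'$, as required.

The construction stops after $k_0$ stages or $T$ rounds, whichever comes first. We then fix $K$, answer any further queries truthfully, and use zero losses in any remaining rounds.

### 4.2 Regret Analysis

**Lemma 4.1.** *The set $U$ is never empty, and the vectors $a$ and $\xi$ required above exist.*

*Proof.* We show by induction that $\gamma(U)\ge\frac12\,8^{-i}$ immediately after the $i$-th cutting round of a stage. This holds for $i=0$.

A standard Gaussian conditioned on a convex set has variance at most $1$ in every unit direction, also after any exponential tilt, by the Brascamp–Lieb inequality [29]. Its centered linear marginals therefore have Gaussian tail bounds. Since $Z$ is orthogonal to the mean of $\nu$,
$$\nu\{\xi:\langle h,\xi\rangle>\varrho-1\}\le e^{-(\varrho-1)^2/2}\qquad(h\in Z,\ |h|=1).$$
All the queries in a block thus remove $\nu$-measure at most
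$$2e^\varrho e^{-(\varrho-1)^2/2}\le\tfrac12\,8^{-\lceil\varrho\rceil}.$$
By induction within the block, the queries preceding each cutting round remove at most half of $U$. The cutting round then keeps at least a quarter, provided $a$ exists.

It remains to find $a$ and $\xi$ when $\gamma(U)\ge\frac14\,8^{-T_0}$. We have $p:=\dim Z\ge n-k_0-T_0/\varrho-1\ge n/2$. The Gaussian small-ball estimate gives
$$\gamma\bigl\{|P\xi|\le n^{-1/16}\sqrt p\bigr\}\le\bigl(\sqrt e\,n^{-1/16}\bigr)^p\le e^{-n\log n/40}=o\bigl(8^{-T_0}\bigr).$$
Thus all but an $o(1)$ fraction of $U$ has $|P\xi|>n^{-1/16}\sqrt p\ge2\varrho$. This supplies $\xi$.

For a uniformly random unit vector $a\in Z$, any $b$ with $Pb\ne0$, and $s>0$, the standard spherical estimates are
$$\Pr\bigl[|\langle a,b\rangle|>s|Pb|\bigr]\le2e^{-ps^2/2},\qquad\Pr\bigl[|\langle a,b\rangle|\le s|Pb|/\sqrt p\bigr]\le s.$$
By the first, (10) fails with probability at most $4e^{\varrho-\varrho^2/4}=o(1)$. By the second, with $s=n^{-1/16}$, the expected fraction of $U$ on which $|\langle a,\xi\rangle|<1/\varrho$ is $o(1)$. Hence some $a$ satisfies (10) and has $|\langle a,\xi\rangle|\ge1/\varrho$ on at least half of $U$. One of $\pm a$ then satisfies (11). ∎

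**Lemma 4.2.** *At all times, $\mathbb B_0$ and all accepted points lie in $C$ and satisfy every announced inequality.*

*Proof.* This holds initially, and it is preserved when $Z$ shrinks or a point is accepted. The new inequalities announced in response to queries are valid on all of $C$.

At a change of stage, every $y$ in the old set $C$ has $\langle w,u'-y\rangle\ge\lambda\varrho-\tau(y)$. Therefore
$$\tau'(y)\ge2n\bigl(\lambda+\tau(y)\bigr)\ge|y-u'|,\tag{12}$$
and $y$ belongs to the new set $C$.

In a cutting round, (10) gives $|\langle a,y-u\rangle|\le\lambda\varrho^{-2}+\tau(y)$ for every accepted $y$. Hence
$$0\le\ell_t(y)\le2\bigl(\lambda\varrho^{-2}+\tau(y)\bigr).\tag{13}$$
On $\mathbb B_0$, the inequality $\ell_t\ge0$ is immediate in the first stage and follows from (12) afterwards. ∎

**Lemma 4.3.** *Every $\ell_t$ is nonnegative on $K$. There is $u^\star\in K$ such that $\ell_t(u^\star)=1$ in every penalty round, and $\ell_t(u^\star)\ge\lambda/(2\varrho)$ in every cutting round of scale $\lambda$.*

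*Proof.* Take $u^\star=u+\lambda\xi$ for any $\xi$ in the final set $U$ of the last stage reached.

Consider any stage, and let $\xi$ be the point chosen from its final set $U$. Let $y=u+\lambda\xi'$, where $\xi'\in V$ and $|\xi'-\xi|\le1/n$. Then $\tau(y)=0$ and $|\xi'|\le n$. Also, $\langle h,\xi'\rangle\le\varrho$ for each $h$ used to shrink $U$, and $\langle a,\xi'\rangle\ge1/(2\varrho)$ for each cutting vector $a$. So $y$ satisfies all the inequalities announced in this stage and has the asserted values of $\ell_t$.

The disks $u+\l(V\cap n\mathbb B)$ of successive stages are nested, and the first is $n\mathbb B$. Indeed, the next stage's disk has radius $\lambda/n$, so it consists of points $y$ of the kind just considered. Hence $u^\star$ is such a point for every stage, and it has the claimed properties.

The cutting functions are nonnegative on $K$ by definition. For the penalty functions, let $L_k$ be the Lipschitz constant of $\tau$ in stage $k$. Then $L_1=0$ and $L_{k+1}\le2n+4nL_k$, so $L_k\le n^{2k-2}$. Since $\tau(u)=0$ and $u\in n\mathbb B$, we have $|\tau|\le\frac12n^{2k}$ on $n\mathbb B$. ∎

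By these lemmas, stopping at any time yields a valid instance consistent with all the answers given. A deterministic algorithm run on that instance repeats the same queries and plays. In particular, it obeys its query budget during the construction, and all its plays are accepted.

Now compare Learner with $u^\star$. In a cutting round, (13) gives $\ell_t(y_t)\le4\lambda\varrho^{-2}$, so the round contributes at least $\log(\varrho/8)$ to the regret. A penalty round in stage $k$ contributes at least $n^{-2k}\lambda\varrho^{-2}\ge n^{-4k}$. No round contributes negatively.

If all $k_0$ stages are completed, then $k_0\ge\log T/(16\log n)$ gives
$$\mathrm{Regret}_T\ge k_0T_0\log(\varrho/8)=\Omega(n\log n\log T).$$
Otherwise $k_0\ge2$, because the first stage has no penalty rounds and $T_0\le T$. Then $T\ge n^{8k_0}\ge n^{16}$. At least $T-k_0T_0\ge T/2$ rounds are penalty rounds, and each contributes at least $T^{-1/2}$. The regret is at least $\sqrt T/2\ge n\log n\log T$. This proves Theorem 1.2. ∎

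The ball $n\mathbb B$ and finitely many half-spaces are the only constraints in the hard instance. Such a body has a linear matrix inequality description, with which Theorem 1.1(c) would attain regret $O(n\log T)$. The additional factor of $\log n$ is thus caused entirely by deterministic oracle access.

## Appendix A. Proof of Lemma 2.4

Write $F(v):=\sum_kv_kF_k$ and $\Phi_M(X):=\sum_{k,l}M_{kl}F_kXF_l$. If $M=\sum_kb_kb_k^{\mathsf T}$, then
$$\Phi_M(X)=\sum_kF(b_k)XF(b_k).$$
Thus $\Phi_M(X)$ is increasing in each of $M\succeq0$ and $X\succeq0$.

**Containment.** Suppose that $\iota_S(x,M)=0$, and let $v\in M^{1/2}\mathbb B$. Then $vv^{\mathsf T}\preceq M$, so $F(v)S(x)^{-1}F(v)\preceq S(x)$. This implies $S(x)+F(v)\succeq0$.

**Small balls.** If $u\in K^-$, then $S(u)\succeq F_0/T\succ0$ and $u\pm e_k/T\in K$. Hence $F_kS(u)^{-1}F_k\preceq T^2S(u)$. For $M\preceq T^{-4}I$, we get $\Phi_M(S(u)^{-1})\preceq nT^{-2}S(u)\preceq S(u)$.

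**First condition of stretch-convexity.** Let $b_k$ be the columns of $B$. By a Schur complement, the inequality $\sum_kF(b_k)S(x)^{-1}F(b_k)\preceq S(x)$ is equivalent, when $S(x)\succ0$, to a linear matrix inequality in $(x,B)$.

**Second condition.** Suppose that $\iota_S(E_0)=\iota_S(E_1)=0$. Put $S_i=S(x_i)$ and $Y=S_0\#S_1$. By simultaneous diagonalization, there are vectors $b_k$ and numbers $c_k>0$ with
$$M_0=\sum_kb_kb_k^{\mathsf T},\qquad M_1=\sum_kc_k^2b_kb_k^{\mathsf T},\qquad N:=M_0\#M_1=\sum_kc_kb_kb_k^{\mathsf T}.$$
The matrix $\begin{pmatrix}S_0^{-1}&Y^{-1}\\Y^{-1}&S_1^{-1}\end{pmatrix}$ is positive semidefinite. Multiply it on both sides by $\operatorname{diag}(F(b_k),c_kF(b_k))$ and sum over $k$. Using $\Phi_{M_i}(S_i^{-1})\preceq S_i$, we obtain
$$\begin{pmatrix}S_0&\Phi_N(Y^{-1})\\\Phi_N(Y^{-1})&S_1\end{pmatrix}\succeq0.$$
The maximality of the geometric mean gives $\Phi_N(Y^{-1})\preceq Y$.

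Now let $\bar S=\frac12(S_0+S_1)$ and $H=\frac12F(\Delta)$, where $\Delta=x_1-x_0$. After a congruence taking $\bar S$ to $I$, we have $Y=(I-H^2)^{1/2}\preceq I-H^2/2$. In the original coordinates,
$$Y\preceq\bar S-\tfrac12H\bar S^{-1}H.$$
In particular $\bar S^{-1}\preceq Y^{-1}$. Therefore
$$\Phi_{N+\Delta\Delta^{\mathsf T}/8}(\bar S^{-1})\preceq Y+\tfrac12H\bar S^{-1}H\preceq\bar S,$$
which says that $\iota_S(E_0\vee E_1)=0$. ∎

## Appendix B. Implementation

Arithmetic operations, square roots, and logarithms of real numbers have unit cost.

**Storage.** The light terms in $G$, $\Gamma$, and $\Psi$ are determined by the two sums $\sum\bar{\mathbf z}_t$ and $\sum\bar{\mathbf z}_t\bar{\mathbf z}_t^{\mathsf T}$. By Lemmas 3.1 and 3.2, an epoch has $O(An\log T)$ heavy functions and $O(A)$ cuts. Thus $n^3\operatorname{polylog}T$ numbers are carried from one round to the next.

**Convex optimization.** We use the following guarantee for the ellipsoid method [9, 18]. Suppose that a convex function on $\mathbb R^p$ has its domain in a known ball of radius $r_1$, and that its $\delta$-minimizers contain a ball of radius $r_0$. Suppose that we can compute its value and a subgradient on its domain, and a separating hyperplane elsewhere. Then a $\delta$-minimizer is found in $O(p^2\log(r_1/r_0))$ iterations.

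For $\Psi$, use the variables $(x,B)$ with $B\succ0$ and $M=B^2$. The problem is convex by Definition 2.1, it has dimension $O(n^2)$, and its domain has radius $T^{O(1)}$. The domain contains
$$\bigl\{(x,B):|x|\le\tfrac12,\ \tfrac12T^{-2}I\preceq B\preceq T^{-2}I\bigr\},$$
and $\Psi\le T^{O(1)}$ on this set. By (8), $\inf\Psi\ge-T^{O(1)}$. Shrinking the set toward a $\delta/2$-minimizer therefore produces a ball of $\delta$-minimizers of radius $T^{-O(1)}$.

Each minimization consequently takes $\operatorname{poly}(n,\log T)$ time, with an additional polynomial dependence on $d$ in case (c). A round needs at most $A+2$ of them. The same method performs the restart test, since $G$ is concave and $T^{O(1)}$-Lipschitz on $K^-$.

**Sampling.** Let a body contain $\frac12\mathbb B$, lie in $R\mathbb B$, and have a membership oracle. Let $h$ be a concave $L$-Lipschitz function on it that we can evaluate. By the results of Lovász and Vempala [15], one can sample within total variation distance $\epsilon$ of the density proportional to $e^h$ in time $\operatorname{poly}(n,\log(2+RL),\log(1/\epsilon))$.

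Apply this to $K^-$ and $h=\eta\Gamma$, with $\epsilon=T^{-O(1)}$. By the exponential tail bound in Section 3.2.3, $\operatorname{poly}(n,\log T)$ independent samples estimate the mean and covariance to any fixed accuracy in isotropic coordinates, with failure probability at most $T^{-2}$. Taking $\hat x$ to be the sample mean and $M$ to be $3/4$ of the sample covariance gives (3). If a failed estimate ever produces a proposal outside $K$, Learner plays $0$ in the remaining rounds. This completes the proof of Theorem 1.1. ∎
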